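# Minimax stochastic regret on every convex body for stochastically exp-concave losses with bounded gradients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under stochastic exp-concavity with constant $\alpha$, the Online Newton Step has stochastic regret of order $\alpha^{-1}d\log T$, whatever the shape of the decision set $\mathcal K$. We determine the optimal order on each compact convex set. Assume that the gradients have Euclidean norm at most $G$, that $\mathcal K$ has diameter $D$, and that $\alpha GD\le1$. Let $d_T$ be the largest $n$ such that $\mathcal K$ carries a binary tree of hyperplane cuts of depth $n$ and margin $\sqrt n/(\alpha G\sqrt T)$. We give a first-order algorithm whose stochastic regret is $O(\alpha^{-1}(d_T+\log(e/\delta)))$ with probability $1-\delta$, for all horizons and all comparators at once. No algorithm does better on $\mathcal K$ when $\delta\le1/8$ and $\log(1/\delta)\le T(\alpha GD)^2$. The two bounds differ by a universal constant. The algorithm is not computationally efficient.

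**Keywords** Stochastic online learning, exp-concavity, minimax regret, sequential fat-shattering dimension.

## 1 Introduction

We work in the Stochastic Online Convex Optimization (SOCO) setting of Wintenberger (2021). A learner picks $x_t$ in a convex set $\mathcal K\subset\mathbb R^d$, sees the gradient of a random loss $\ell_t$ at $x_t$, and is charged the conditional risk $L_t(x_t)=\mathbb E[\ell_t(x_t)\mid\mathcal F_{t-1}]$. Its stochastic regret is
$$\mathrm{Reg}_T(x)=\sum_{t=1}^TL_t(x_t)-\sum_{t=1}^TL_t(x).$$
Let $G$ bound the gradients, let $D$ be the diameter of $\mathcal K$, let $\alpha$ be the stochastic exp-concavity constant, and put $\tau=T(\alpha GD)^2$. When $\alpha GD\le1$, Theorem 4 of Wintenberger (2021) states that the Online Newton Step (ONS) satisfies, with probability $1-\delta$,
$$\mathrm{Reg}_T(x)\le O\Big(\frac{d\log(1+\tau)+\log(e/\delta)}{\alpha}\Big),\qquad T\ge1.\tag{1}$$

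This bound sees $\mathcal K$ only through its dimension and its diameter. For linear losses the diameter is enough, since their minimax regret is of order $GD\sqrt T$ on every set. With curvature the shape matters. In high dimension the optimal rate is $\sqrt T$ on the Euclidean ball and $T^{1/3}$ on the $\ell^1$ ball of the same diameter. We find the quantity that should replace $d\log(1+\tau)$ in (1) on an arbitrary set.

**Related works.** The rate $d\log T$ goes back to Hazan et al. (2007), and to Mahdavi et al. (2015) for deviation bounds with iid losses. A later version of Wintenberger (2021) extends (1) to sub-Gaussian gradients. Recent algorithms lower the cost of ONS (Mhammedi and Gatmiry, 2023) or adapt to unknown parameters (Yang et al., 2027). On exp-concave losses they guarantee $d\log T$, or the minimum of $d\log T$ and $\sqrt T$. The lower bounds of Li et al. (2026), which also cover moving comparators, are proved on the Euclidean ball.

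The closest work is Rakhlin and Sridharan (2014), on regression with the square loss. Their upper bound is a chaining integral of sequential entropies, and their lower bound involves the sequential fat-shattering dimension. The two match up to logarithmic factors under growth conditions on the entropy; see also Jia et al. (2025). Their learner sees the covariate first and need not predict from the class. For the square loss, the upper rate on the $\ell^1$ ball can also be read from the sparsity bounds of Gerchinovitz (2013). Characterizations without logarithmic loss are known for online classification (Alon et al., 2021) and for coding in the Gaussian location model (Mourtada, 2023). We know of none for exp-concave optimization on a general convex set, even with deterministic losses.

**Our contributions.** For $\alpha GD\le1$, Theorem 5 replaces $d\log(1+\tau)$ in (1) by a critical dimension $d_T$. The assumptions and the feedback are unchanged, and the bound is uniform in $x$. It never exceeds (1) by more than a constant factor. Theorem 6 gives a matching lower bound on the same set $\mathcal K$, for $\delta\le1/8$ and $\log(1/\delta)\le\tau$. The minimax regret is thus determined by the fat-shattering dimension at a single scale, with no chaining integral, logarithmic factor or growth condition.

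The main step is a martingale inequality that is uniform over $\mathcal K$ (Proposition 3). The usual sequential covers pay a factor $\log T$ to encode each time at which an expert is corrected. We use the Euclidean structure to charge this cost to the decrease of a weighted count of the remaining comparators. A fixed-point argument then turns the inequality into an algorithm. Unlike ONS, this algorithm has no efficient implementation that we know of.

## 2 Preliminaries and assumptions

We fix a filtration $(\mathcal F_t)$ and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The losses are adapted, the predictions are predictable, and $\nabla L_t=\mathbb E_{t-1}[\nabla\ell_t]$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_Q^2=x^\top Qx$ for $Q\succeq0$. The letters $c,C$ denote positive universal constants, which we do not optimize, and $\asymp$ means equality up to such constants.

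**(H1)** The set $\mathcal K$ is compact and convex with diameter $D>0$. Almost surely, each $\ell_t$ is continuously differentiable and $\|\nabla\ell_t\|\le G$ on $\mathcal K$.

**(H2)** For some $0<\alpha\le1/(GD)$, almost surely, for all $t\ge1$ and $x,y\in\mathcal K$,
$$L_t(y)\le L_t(x)+\nabla L_t(y)^\top(y-x)-\frac\alpha2\,\mathbb E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big].$$

These are the conditions of Wintenberger (2021) together with the restriction $\alpha GD\le1$, which is in force throughout. It covers the two standard cases. For $\mu$-exp-concave losses one takes $\alpha=\frac12\min\{\mu,1/(4GD)\}$ (Hazan et al., 2007, Lemma 3). For $\mu$-strongly convex risks one takes $\alpha=\mu/(2G^2)$, because $\mu D\le2G$. A larger constant can always be lowered to $1/(GD)$, but we claim neither optimality nor an improvement on ONS when $\alpha GD$ is large.

**Definition 1.** The *margin dimension* $n(V,\varepsilon)$ of a nonempty bounded set $V\subset\mathbb R^d$ is the largest $n$ for which there are unit vectors $v(\sigma_{<k})$, numbers $b(\sigma_{<k})$ and points $x_\sigma\in V$ such that
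$$\sigma_k\big(v(\sigma_{<k})^\top x_\sigma-b(\sigma_{<k})\big)\ge\varepsilon,\qquad\sigma\in\{-1,1\}^n,\ 1\le k\le n.$$
The *critical dimension* $d_T$ is the largest integer $n\ge1$ with $n\big(\mathcal K,\sqrt n/(\alpha G\sqrt T)\big)\ge n$. It is $0$ if there is none, and $d_0=0$.

The margin dimension is the sequential fat-shattering dimension (Rakhlin et al., 2015) of $V$, viewed as a class of linear functions on the sphere. It is translation invariant, nondecreasing in $V$ and nonincreasing in $\varepsilon$. It vanishes on $\mathcal K$ for $\varepsilon>D/2$, so that $d_T\le\tau/4$.

**Proposition 1.** *A segment of length $\ell$ has margin dimension at least $k$ at scale $4^{-k}\ell$. Moreover*
$$d_T\le\inf_{\varepsilon>0}\big\{n(\mathcal K,\varepsilon)+T(\alpha G\varepsilon)^2\big\}\le2d_T+1.$$

*Proof.* Cut the segment at its midpoint, keep the two outer quarters and iterate. Next, for any $\varepsilon$, either $d_T\le T(\alpha G\varepsilon)^2$, or the margin defining $d_T$ exceeds $\varepsilon$ and $d_T\le n(\mathcal K,\varepsilon)$. Finally, the scale $\varepsilon_T=\sqrt{d_T+1}/(\alpha G\sqrt T)$ satisfies $n(\mathcal K,\varepsilon_T)\le d_T$ by maximality. ∎

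The next estimate makes $d_T$ explicit in many cases. Its proof uses the heavy-tailed smoothing of Dalalyan and Tsybakov (2008). We call $\mathcal K$ *unconditional* if it is invariant under changes of sign of the coordinates.

**Proposition 2.** *Let $\Lambda(\varepsilon)=\max_{x\in\mathcal K}\sum_{i=1}^d\log(1+x_i^2/\varepsilon^2)$. Then $n(\mathcal K,\varepsilon)\le C\Lambda(\varepsilon)$. If $\mathcal K$ is unconditional, then also $n(\mathcal K,\varepsilon)\ge c\Lambda(\varepsilon)-1$.*

*Proof.* Let $Z$ have iid coordinates with density proportional to $(1+z^2)^{-2}$. They are symmetric with variance $1$. By Jensen's inequality,
$$KL(Z_1+a\,\|\,Z_1)=2\,\mathbb E\log\Big(1+\frac{2aZ_1+a^2}{1+Z_1^2}\Big)\le2\log(1+a^2).$$
Take a tree of depth $n$, draw $\sigma$ uniformly, and set $W=x_\sigma+\varepsilon Z/4$. The mutual information satisfies $I(\sigma;W)\le32\Lambda(\varepsilon)$. Given $\sigma_{<k}$, the sign of $v(\sigma_{<k})^\top W-b(\sigma_{<k})$ equals $\sigma_k$ with probability at least $15/16$, by Chebyshev's inequality. The chain rule and Fano's inequality give $I(\sigma;W)\ge cn$.

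An unconditional $\mathcal K$ contains the box $\prod_i[-|x_i|,|x_i|]$ for each of its points $x$. Trees in orthogonal factors of a product can be stacked, so their depths add. A coordinate with $|x_i|\ge\varepsilon$ contributes at least $\max\{1,\lfloor\log_4(2|x_i|/\varepsilon)\rfloor\}\ge c\log(1+x_i^2/\varepsilon^2)$. Gather the other coordinates into groups with $\varepsilon^2\le\sum x_i^2<2\varepsilon^2$, leaving a remainder below $\varepsilon^2$. The diagonal of each group contributes at least $1$. ∎

**Example 1.** Translate $\mathcal K$ so that it contains $0$. By concavity, $\Lambda(\varepsilon)\le d\log(1+D^2/(d\varepsilon^2))\le D^2/\varepsilon^2$. Propositions 1 and 2 then give, on every set,
$$d_T\le C\min\big\{d\log(e+\tau/d^2),\ \sqrt\tau\big\}.$$
Since $d_T=0$ for $\tau<4$, we always have $d_T\le Cd\log(1+\tau)$.

## 3 A fixed-point step achieves the rate $d_T$ in the SOCO problem

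### 3.1 Surrogate loss from a uniform "batch to online" conversion

The conversion of Wintenberger (2021) treats one comparator at a time. The following inequality, proved in Appendices A and B, treats all of them at the price $d_T$.

**Proposition 3.** *Let $(\xi_t)$ be martingale differences with $\|\xi_t\|\le\alpha G$, and let $M_t\succeq0$ be adapted matrices with $\operatorname{tr}M_t\le(\alpha G)^2$. Let $f_t,h_t$ be adapted random continuous functions on $\mathcal K$ such that, for all $x,z\in\mathcal K$,*
$$\mathbb E_{t-1}[e^{h_t(z)}]\le1,\qquad f_t(x)\le h_t(z)+\xi_t^\top(x-z)+\|x-z\|_{M_t}^2.\tag{2}$$
*Then, with probability at least $1-\delta$, we have $\sum_{t\le T}f_t(x)\le C(d_T+\log(e/\delta))$ for all $T\ge1$ and $x\in\mathcal K$.*

Our surrogate is built from the function $\psi(u)=u-u^2/16$.

**Proposition 4.** *Let $(x_t)$ be predictable in $\mathcal K$, let $(g_t)$ be adapted with $\|g_t\|\le G$, and set $Y_t(x)=\alpha g_t^\top(x_t-x)$. For a universal constant $C_1$, each of the following holds with probability at least $1-\delta$, for all $T\ge1$ and $x\in\mathcal K$.*

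*(i)* $\displaystyle\sum_{t\le T}\mathbb E_{t-1}\big[Y_t(x)-\tfrac12Y_t(x)^2\big]\le\sum_{t\le T}\psi(Y_t(x))+C_1\big(d_T+\log(e/\delta)\big)$.

*(ii)* $\displaystyle\sum_{t\le T}\psi(Y_t(x))\le C_1\big(d_T+\log(e/\delta)\big)$, *provided that $\mathbb E_{t-1}[Y_t]\le0$ on $\mathcal K$ for every $t$.*

*Proof.* We drop the index $t$, write $\mathbb E$ for $\mathbb E_{t-1}$, and note that $|Y|\le1$. In both parts, the second inequality of (2) follows from $(a+b)^2\le2a^2+2b^2$.

For (i), apply Proposition 3 with
$$f=\tfrac1{64}\big(\mathbb EY-Y+\tfrac1{16}Y^2-\tfrac12\mathbb EY^2\big),\qquad h=\tfrac1{64}\big(\mathbb EY-Y+\tfrac18Y^2-\tfrac14\mathbb EY^2\big),$$
$$\xi=\tfrac\alpha{64}(g-\mathbb Eg),\qquad M=\tfrac{\alpha^2}{64}\big(\tfrac18gg^\top+\tfrac12\mathbb E[gg^\top]\big).$$
The variable $W=(-Y+Y^2/8)/64$ satisfies $e^W\le1+W+W^2$ and $W^2\le Y^2/2048$. Hence
$$\log\mathbb Ee^h\le\big(\tfrac1{512}+\tfrac1{2048}-\tfrac1{256}\big)\mathbb EY^2\le0.$$

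For (ii), put $Z=Y-\mathbb EY$. Since $-1\le\mathbb EY\le0$ and $Y^2\ge Z^2/2-(\mathbb EY)^2$, we have $\psi(Y)\le Z-Z^2/32$. Apply Proposition 3 with
$$f=\tfrac1{64}\big(Z-\tfrac1{32}Z^2\big),\qquad h=\tfrac Z{64}-\big(\tfrac Z{64}\big)^2,\qquad\xi=-\tfrac\alpha{64}(g-\mathbb Eg),\qquad M=2\xi\xi^\top.$$
Here $\mathbb Ee^h\le1$ because $e^{u-u^2}\le1+u$ for $u\ge-1/2$. ∎

Part (i) reduces the stochastic regret to the observed surrogate. Part (ii) shows that the surrogate stays small for a learner who knows the mean of the next gradient. We now remove the need for this knowledge.

### 3.2 The fixed-point step in the SOCO problem

We use a value function as a potential, in the manner of Rakhlin et al. (2012). The prediction comes from a fixed point, as in defensive forecasting (Vovk et al., 2005).

A *test after time $t$* is a process $(z_s,g_s)_{t<s\le N}$, with $N\ge t$, on a finite filtered probability space. We require that $z_s\in\mathcal K$ is predictable, that $g_s$ is adapted with $\|g_s\|\le G$, and that $\mathbb E_{s-1}[g_s]^\top(z_s-x)\le0$ for all $x\in\mathcal K$. Write $\psi_{z,g}(x)=\psi(\alpha g^\top(z-x))$. For a bounded function $F$ on $\mathcal K$, define
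$$\Phi_t(F)=\sup_{\text{tests after }t}\ \mathbb E\Big[\max_{t\le T\le N}\ \sup_{x\in\mathcal K}\Big\{F(x)+\sum_{s=t+1}^T\psi_{z_s,g_s}(x)-C_1d_T\Big\}\Big].$$
Let $\mathcal G_t$ be a finite $2^{-t}G$-net of the ball $\{\|g\|\le G\}$.

> **Algorithm 1: Online Fixed-point Step (OFS)**
>
> **Parameters:** $\mathcal K$, $G$, $\alpha$.
>
> **Initialization:** $F_0=0$.
>
> **Predict:** $x_t\in\arg\min_{z\in\mathcal K}\max_{g\in\mathcal G_t}\Phi_t(F_{t-1}+\psi_{z,g})$.
>
> **Observe:** $\nabla\ell_t(x_t)$, and round it to a nearest point $\hat g_t\in\mathcal G_t$.
>
> **Recursion:** $F_t=F_{t-1}+\psi_{x_t,\hat g_t}$.

Ties are broken by fixed rules. The rounding leaves finitely many histories at each time, so $x_t$ is measurable.

**Theorem 5.** *Under (H1) and (H2), for any $0<\delta<1$, OFS satisfies with probability at least $1-\delta$*
$$\sup_{x\in\mathcal K}\mathrm{Reg}_T(x)\le\frac C\alpha\big(d_T+\log(e/\delta)\big)\qquad\text{for all }T\ge1.$$

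The algorithm depends on neither $T$ nor $\delta$. By Example 1, the theorem recovers the order of (1).

*Proof.* Integrating the tail bound of Proposition 4(ii) gives $\Phi_0(0)\le2C_1$. Starting a test with zero gradients shows that $\Phi_t(0)\le\Phi_0(0)$. Thus $\Phi_t$ is finite and $1$-Lipschitz for the uniform norm, and the minimum in Algorithm 1 is attained. The choice $T=t$ gives
$$\Phi_t(F)\ge\sup_{\mathcal K}F-C_1d_t.\tag{3}$$
Let $z\in\mathcal K$, and let $g$ be a random element of $\mathcal G_t$ with $\mathbb E[g]^\top(z-x)\le0$ for all $x\in\mathcal K$. Follow each value of $g$ by a nearly optimal test after time $t$, padded with zero gradients up to a common horizon. The result is a test after time $t-1$, so
$$\mathbb E\big[\Phi_t(F+\psi_{z,g})\big]\le\Phi_{t-1}(F).\tag{4}$$

For $g\in\mathcal G_t$, consider the continuous function
$$\omega_g(z)=\big(\Phi_t(F_{t-1}+\psi_{z,g})-\Phi_{t-1}(F_{t-1})\big)_+.$$
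Let $\Pi$ be the Euclidean projection onto $\mathcal K$. By Brouwer's theorem, the map $z\mapsto\Pi(z-\sum_g\omega_g(z)g)$ has a fixed point $z$. At this point, $\sum_g\omega_g(z)g^\top(z-x)\le0$ for all $x\in\mathcal K$. If some $\omega_g(z)$ were positive, the law proportional to $(\omega_g(z))_g$ would contradict (4). So they all vanish, and the choice of $x_t$ ensures $\Phi_t(F_t)\le\Phi_{t-1}(F_{t-1})$.

With (3) we obtain $F_T\le C_1(d_T+2)$ on $\mathcal K$, for every sequence of gradients. The function $\psi$ is $2$-Lipschitz on $[-1,1]$, so the rounding changes $F_T$ by at most $2$. For $g_t=\nabla\ell_t(x_t)$ we therefore have
$$\sum_{t\le T}\psi(Y_t(x))\le C_1(d_T+2)+2.$$
By (H2), $\alpha\,\mathrm{Reg}_T(x)$ is at most the left side of Proposition 4(i), which completes the proof. ∎

## 4 No algorithm achieves a faster rate

The hard instances are well-specified linear regressions with independent losses.

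**Theorem 6.** *Let $\mathcal K$ be any compact convex set of diameter $D$. Assume $\alpha GD\le1$, $\delta\le1/8$ and $\log(1/\delta)\le\tau$. Consider any algorithm, possibly randomized, that may know $T$ and $\delta$ and may observe each past loss function entirely. There are independent losses satisfying (H1) and (H2), and a deterministic $x^*\in\mathcal K$, such that*
$$\mathbb P\Big(\mathrm{Reg}_T(x^*)\ge\frac c\alpha\big(d_T+\log(1/\delta)\big)\Big)\ge\delta.$$

*Proof.* Assume $0\in\mathcal K$. Given unit vectors $v_t$, put $s_t(x)=\alpha Gv_t^\top x/2\in[-\frac12,\frac12]$. Draw independent labels $y_t\in\{-1,1\}$ with means $s_t(x^*)$, and set
$$\ell_t(x)=\frac{(s_t(x)-y_t)^2}{5\alpha}.$$
The gradients have norm at most $0.3G$. The Taylor remainder of $\ell_t$ between $y$ and $x$ is $(s_t(x)-s_t(y))^2/(5\alpha)$, while
$$\tfrac\alpha2\big(\nabla\ell_t(y)^\top(y-x)\big)^2\le\tfrac9{50\alpha}(s_t(x)-s_t(y))^2.$$
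So (H1) and (H2) hold. Let $\mathrm{kl}(s,s')$ be the divergence between signs with means $s,s'\in[-\frac12,\frac12]$. It is at most $\frac43(s-s')^2$, hence
$$\frac3{20\alpha}\mathrm{kl}\big(s_t(x^*),s_t(x_t)\big)\le L_t(x_t)-L_t(x^*)=\frac{(s_t(x_t)-s_t(x^*))^2}{5\alpha}\le\frac1{5\alpha}.\tag{5}$$

*The confidence term.* Define $a\le D/2$ by $T(\alpha Ga)^2=\frac14\log(1/\delta)$. Take two points of $\mathcal K$ at distance $2a$ as candidates for $x^*$, and let every $v_t$ be the direction joining them. For any predictions, the two regrets computed from (5) add up to at least $\log(1/\delta)/(40\alpha)$. The two laws of the labels have divergence at most $\frac13\log(1/\delta)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them add up to at least $\delta^{1/3}/2\ge2\delta$. For one of the candidates, the regret is therefore at least $\log(1/\delta)/(80\alpha)$ with probability at least $\delta$.

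*The dimension term.* By the first part we may assume that $d_T$ exceeds a large universal constant. Keep the first $n=\lfloor d_T/128\rfloor$ levels of the tree defining $d_T$. Draw $\sigma$ uniformly in $\{-1,1\}^n$ and set $x^*=x_\sigma$. Use $n$ phases of $N=\lfloor T/n\rfloor\ge64T/d_T$ rounds, with $v_t=v(\sigma_{<k})$ in phase $k$ and zero losses after the last phase. Call $P$ the resulting joint law.

Estimate $\sigma_k$ by comparing the average label of phase $k$ with $\alpha Gb(\sigma_{<k})/2$. The true mean lies on the correct side, at distance at least $\frac12\sqrt{d_T/T}$. By Chebyshev's inequality, each estimate is wrong with probability at most $4T/(Nd_T)\le1/16$. Let $E$ be the event that at most $n/4$ estimates are wrong. Markov's inequality gives $P(E)\ge3/4$.

Let $P_0$ be the law under which each label is drawn with mean $s_t(x_t)$ instead. Under $P_0$, the sign $\sigma_k$ is independent of $\sigma_{<k}$ and of the labels up to the end of phase $k$. The errors are then fair coins, and $P_0(E)\le e^{-n/8}$ by Hoeffding's inequality.

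Suppose that $P(\mathrm{Reg}_T(x^*)>r)\le1/4$ for some $r\ge0$. Let $P'$ draw the labels as $P$ does until the sum of the terms (5) exceeds $r$, and as $P_0$ does afterwards. Then $P'(E)\ge1/2$. Data processing, the chain rule and (5) yield
$$\frac n{16}-\log2\le KL(P'\,\|\,P_0)\le\frac{20}3\Big(\alpha r+\frac15\Big).$$
This fails for $r=cd_T/\alpha$ with $c$ small. Hence, for some fixed $\sigma$, the regret exceeds $cd_T/\alpha$ with probability at least $1/4$. The larger of the two lower bounds gives the theorem. ∎

These losses satisfy (H2) for each value of the labels, and their stochastic regret is nonnegative. Taking expectations with $\delta=1/8$ shows that the deterministic minimax regret under (H1) and (H2) is also of order $(1+d_T)/\alpha$, as soon as $\tau\ge\log8$.

## 5 Examples

### 5.1 OFS adapts to an unknown constant $\alpha$

**Corollary 7.** *There is a first-order algorithm, depending only on $\mathcal K$ and $G$, with the following property. Under (H1) and (H2), with probability at least $1-\delta$, for all $T\ge1$,*
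$$\sup_{x\in\mathcal K}\mathrm{Reg}_T(x)\le\frac C\alpha\Big(d_T+\log\Big(3+\log_2\frac1{\alpha GD}\Big)+\log\frac e\delta\Big).$$

*Proof.* Let $\alpha_i=2^{-i}/(GD)$ for $i\ge0$, and let $d_{T,i}$ be the corresponding critical dimension. Run OFS on functions of the pair $(x,i)$. Use the increments $\psi(\alpha_ig^\top(z-x))$, the penalty $C_1(d_{T,i}+2\log(i+2))$, and a supremum over $(x,i)$ in $\Phi_t$. Proposition 4(ii) at levels $\delta/(i+2)^2$ again gives $\Phi_0(0)\le2C_1$. The increments are Lipschitz in $z$ and $g$ uniformly in $i$, so the proof of Theorem 5 bounds the surrogate for every $i$. Apply Proposition 4(i) with $\alpha_i\in(\alpha/2,\alpha]$, for which $d_{T,i}\le d_T$. ∎

### 5.2 Closed forms for unconditional sets

**Corollary 8.** *If $\mathcal K$ is unconditional, then*
$$1+d_T\asymp1+\inf_{\varepsilon>0}\Big\{\max_{x\in\mathcal K}\sum_{i=1}^d\log\Big(1+\frac{x_i^2}{\varepsilon^2}\Big)+T(\alpha G\varepsilon)^2\Big\}.$$
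*For the $\ell^p$ ball of radius $D/2$, with $1\le p\le2$ and $\tau\ge1$,*
$$1+d_T\asymp\begin{cases}\tau^{p/(p+2)}&\text{if }d\ge\tau^{p/(p+2)},\\[2pt] d\log\big(e+\tau/d^{1+2/p}\big)&\text{otherwise.}\end{cases}$$

*Proof.* The first claim combines Propositions 1 and 2. For the second, let $k=\min\{d,\lfloor\tau^{p/(p+2)}\rfloor\}$. From $\log(1+u^2)\le2\log(1+|u|^p)$ and concavity,
$$\Lambda(\varepsilon)\le2d\log\big(1+(D/\varepsilon)^p/d\big)\le2(D/\varepsilon)^p.$$
The choice $\varepsilon^2=kD^2/\tau$ gives both upper bounds.

Conversely, take a point on the boundary of the ball with $k$ equal nonzero coordinates. With $A=\tau/k^{1+2/p}\ge1$ and $w=\tau\varepsilon^2/(kD^2)$, the expression in braces is at least $k[\log(1+A/(4w))+w]$. Separating the cases $w\ge\sqrt A$ and $w<\sqrt A$ shows that this is at least $ck\log(e+A)$. ∎

### 5.3 Probabilistic forecasting with many covariates

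Let $(y_t)$ be any time series with values in $\{-1,1\}$, and let $P_t$ be the law of $y_t$ given the past. Let $\phi_t\in\mathbb R^d$ be predictable covariates with $\|\phi_t\|\le1$, for instance normalized indicators of the patterns that end at time $t-1$. Consider the logistic forecasts $P_{t,x}(y)=(1+e^{-yx^\top\phi_t})^{-1}$ with $\|x\|_1\le1$.

The logarithmic loss is $e^{-1}$-exp-concave on this set, so (H1) and (H2) hold with $G=1$, $D=2$ and $\alpha=1/16$. With probability at least $1-\delta$, for all $T\ge1$, OFS satisfies
$$\sum_{t=1}^TKL(P_t\,\|\,P_{t,x_t})\le\min_{\|x\|_1\le1}\sum_{t=1}^TKL(P_t\,\|\,P_{t,x})+C\big(T^{1/3}+\log(e/\delta)\big).$$
This holds for any number of covariates and without stationarity. For $d\ge\sqrt T$, the bounds for ONS and for online gradient descent are both of order at least $\sqrt T$.

## 6 Conclusion and future work

For gradients bounded in Euclidean norm and $\alpha GD\le1$, the optimal stochastic regret on each compact convex set is of order $(d_T+\log(1/\delta))/\alpha$, in the range of $\delta$ of Theorem 6. We do not know on which sets this rate can be reached in polynomial time. The regime where $\alpha GD$ is large and the case of other norms on the gradients are also left open.

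## A A weighted count of separated points

All sets in this appendix are finite. For disjoint nonempty $A,B\subset\mathbb R^d$, define the separation cost
$$\kappa(A,B)=\min\{\operatorname{tr}Q:\ Q\succeq0,\ \|a-b\|_Q\ge1\text{ for all }a\in A,\ b\in B\}.$$
Set $U(\emptyset)=0$ and, by induction on the size of a nonempty $V$,
$$U(V)=\max\Big\{1,\ \max_{A,B}\,e^{-\kappa(A,B)}\big(U(A)+U(B)\big)\Big\},\tag{6}$$
where $A,B$ range over disjoint nonempty subsets of $V$. The function $U$ is nondecreasing. The first lemma extracts a tree from a spread-out measure, in the spirit of Mendelson and Vershynin (2003).

**Lemma 9.** *Every nonempty $V$ carries a measure $\mu_V$ of total mass $U(V)$ such that $\mu_V(S)\le U(S)$ for all $S\subset V$. Moreover $U(V)<2\cdot20^{\,n(V,1/32)}$.*

*Proof.* If $U(V)=1$, take a Dirac mass. Otherwise fix an optimal pair in (6) and set $\mu_V=e^{-\kappa(A,B)}(\mu_A+\mu_B)$. By induction,
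$$\mu_V(S)\le e^{-\kappa(A,B)}\big(U(S\cap A)+U(S\cap B)\big)\le U(S).$$

Now assume $U(V)\ge2$ and let $\nu=\mu_V/U(V)$. Start from $V_0=V$. While $\nu(V_{i-1})>1/2$, we have $U(V_{i-1})>1$. Let $(A_i,V_i)$ be its optimal pair, ordered so that $U(V_i)\ge U(A_i)$, and let $Q_i$ attain the cost of this pair. Stop at the first $k$ with $\nu(V_k)\le1/2$, and put $Q=Q_1+\dots+Q_k$. Since $\nu(V_k)\ge\nu(V_{k-1})/2$,
$$\tfrac14<\nu(V_k)=e^{-\operatorname{tr}Q}\,U(V_k)/U(V)\le e^{-\operatorname{tr}Q}.$$
So $\operatorname{tr}Q\le\log4$.

The cells $A_1,\dots,A_k,V_k$ support $\nu$, and each has mass at most $1/2$. Two independent points $X,X'$ of law $\nu$ thus fall in different cells with probability at least $1/2$, and then $\|X-X'\|_Q\ge1$. For an independent $\gamma\sim\mathcal N(0,Q)$,
$$\mathbb P\big(|\gamma^\top(X-X')|\ge\tfrac14,\ \|\gamma\|\le4\big)\ge0.4-\tfrac{\log4}{16}>0.3.$$
Hence some unit vector $v$ satisfies $\mathbb P(|v^\top(X-X')|\ge1/16)>0.3$.

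Let $a$ be the smallest number with $\nu(v^\top x\le a)\ge1/20$, and $a'$ the largest with $\nu(v^\top x\ge a')\ge1/20$. Both $v^\top X$ and $v^\top X'$ lie in $[a,a']$ with probability above $0.8$, so $a'-a\ge1/16$. We have found a cut of margin $1/32$ whose two sides have $U$-value at least $U(V)/20$. By induction on $j\ge0$, the inequality $U(V)\ge2\cdot20^j$ implies $n(V,1/32)\ge j+1$. ∎

The second lemma says that a set either splits or has a center. Its doubling argument is the one by which Kalton (1978) approximates quasi-linear functionals by linear ones.

**Lemma 10.** *Every nonempty $V$ has one of the following properties.*

*(a) It is the disjoint union of two sets of $U$-value at most $0.95\,U(V)$.*

*(b) There is a center $z\in\operatorname{conv}V$ such that $U(\{x\in V:\|x-z\|_Q\ge1\})\le U(V)/3$ whenever $Q\succeq0$ and $\operatorname{tr}Q\le10^{-6}$.*

*Proof.* For $v\in\mathbb R^d$, define the positively homogeneous function
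$$q(v)=\max\big\{\min_{x\in A}v^\top x:\ A\subset V,\ U(A)>U(V)/10\big\}.$$
The set $\{x\in V:v^\top x\ge q(v)\}$ has $U$-value above $U(V)/10$. The set $\{x\in V:v^\top x>q(v)\}$ has $U$-value at most $U(V)/10$.

Suppose that $q(v)+q(-v)\ge10$ for some unit $v$. Cut $V$ where $v^\top x$ is the midpoint of $[-q(-v),q(v)]$. Each part lies at distance at least $5$ along $v$ from a subset of $U$-value above $U(V)/10$. By (6), its own value is at most $(e^{1/25}-1/10)U(V)$, which gives (a).

Otherwise, for each $v$, the inequalities $v^\top x\le q(v)$ and $v^\top x\ge q(v)-10\|v\|$ each fail on at most a tenth of the mass of $\mu_V$. Any three such inequalities hold at a common point, so
$$q(v+w)\ge q(v)+q(w)-10(\|v\|+\|w\|).$$
Let $S_k$ be the sum of $k$ iid centered unit vectors with finite support, and put $a_k=\mathbb E[q(S_k)]/k$. Since $\mathbb E\|S_k\|\le\sqrt k$, we have $a_{2k}\ge a_k-10/\sqrt k$ and $a_k\to0$. Therefore $a_1\le10\sum_{l\ge0}2^{-l/2}<35$.

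By Farkas' lemma, every finite subsystem of the inequalities $v^\top z_0\ge q(v)-35$, $\|v\|=1$, is then solvable. The coordinate directions confine $z_0$ to a compact set, so the whole system has a solution. As $q(v)\ge\min_{x\in V}v^\top x$, this solution is within distance $35$ of $\operatorname{conv}V$. Its projection $z$ onto $\operatorname{conv}V$ satisfies
$$U\big(\{x\in V:v^\top(x-z)>70\}\big)\le U(V)/10,\qquad\|v\|=1.$$

Let $\operatorname{tr}Q\le10^{-6}$, $B=\{x\in V:\|x-z\|_Q\ge1\}$ and $\gamma\sim\mathcal N(0,Q)$. For each $x\in B$, the event $\{\gamma^\top(x-z)>1/4,\ \|\gamma\|\le1/280\}$ has probability at least $0.4-280^2\operatorname{tr}Q\ge0.3$. Integrating with respect to $\mu_B$ and using the last display gives $0.3\,U(B)\le U(V)/10$. ∎

## B Proof of Proposition 3

**Step 1: reduction to one scale and a finite set.** It suffices to prove the following for each $\varepsilon\in(0,D]$ and each finite nonempty $\mathcal K_0\subset\mathcal K$. With probability at least $1-\delta$,
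$$\sum_{t\le T}f_t(x)\le C\big(n(\mathcal K,\varepsilon)+T(\alpha G\varepsilon)^2+\log(e/\delta)\big),\qquad T\ge1,\ x\in\mathcal K_0.\tag{7}$$
Indeed, letting $\mathcal K_0$ increase to a dense subset extends (7) to $\mathcal K$. Apply it at the scales $2^{-j}D$ with levels $2^{-j-1}\delta$, $j\ge0$. The union bound costs $O(j+1)$, and $j\le2n(\mathcal K,2^{-j}D)+1$ by Proposition 1. Given $T$, use the scale in $[\varepsilon_T,2\varepsilon_T)$, or the scale $D$ if $\varepsilon_T>D$, where $\varepsilon_T$ is defined in the proof of Proposition 1. The right side is then at most $C(d_T+\log(e/\delta))$.

Let $m=2^J$ satisfy $1/2<m(\alpha G\varepsilon)^2\le1$. Rescale space so that $\varepsilon=1/32$, and rescale $\xi_t$, $M_t$ and $G$ accordingly. Then $m(\alpha G)^2\le1024$, and Lemma 9 gives
$$\log U(\mathcal K_0)\le1+3n(\mathcal K,\varepsilon).\tag{8}$$

**Step 2: dyadic summaries.** For $0\le j\le J$, cut time into consecutive intervals of length $2^{-j}m$, said to be of level $j$. With $w_j=(j+1)^2$, define for such an interval $I$
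$$\theta_I=\sum_{s\in I}\xi_s,\qquad Q_I=w_j^2\Big(\theta_I\theta_I^\top+\sum_{s\in I}M_s\Big).$$
Let $Q_t$ be the sum of the $Q_I$ over the intervals that end at $t$, and let $S_T=\sum_{t\le T}\min\{1,\operatorname{tr}Q_t\}^2$. We claim that, with probability at least $1-\delta/2$,
$$S_T\le C\big(T/m+\log(e/\delta)\big),\qquad T\ge1.\tag{9}$$

Put $\zeta_I=\|\theta_I\|^2/(|I|\alpha^2G^2)$. Conditionally on the past of $I$, the inequality of Pinelis (1994, Theorem 3.5) states that $\mathbb P(\zeta_I\ge s)\le2e^{-s/2}$. We have $\operatorname{tr}Q_I\le\lambda_j(1+\zeta_I)$ with $\lambda_j=1024\,w_j^22^{-j}$. The variable $X_I=\min\{1,\operatorname{tr}Q_I\}^2$ is at most $\operatorname{tr}Q_I$ and at most $(\operatorname{tr}Q_I)^2$. Using $e^u\le1+ue^u$, we get conditionally
$$\mathbb E\,e^{X_I/(4\lambda_j)}\le1+\tfrac{\lambda_j}4\,\mathbb E\big[(1+\zeta_I)^2e^{(1+\zeta_I)/4}\big]\le e^{C\lambda_j}.$$
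Apply Ville's inequality along the intervals of level $j$. With probability at least $1-2^{-j-2}\delta$, for all $T$, the sum of the $X_I$ over those that end by time $T$ is at most
$$C\lambda_j^22^jT/m+4\lambda_j\log(2^{j+2}/\delta).$$
By the Cauchy–Schwarz inequality, $\min\{1,\operatorname{tr}Q_t\}^2\le2\sum w_jX_I$, where the sum runs over the intervals ending at $t$. The series $\sum_jw_j\lambda_j^22^j$ and $\sum_j(j+1)w_j\lambda_j$ converge, and (9) follows.

**Step 3: a randomized tracker.** As in Ben-David et al. (2009) and Alon et al. (2021), we build an auxiliary process that guesses when it should be corrected. For each nonempty subset of $\mathcal K_0$, fix a partition as in Lemma 10(a) if there is one, and a center as in Lemma 10(b) otherwise. To *settle* a set, replace it by one of its two parts, chosen by a fair coin, until a set with a center is reached.

The tracker holds a settled set $V$ and a subset $R\subset V$. It starts by settling $\mathcal K_0$ and putting $R=V$. In round $t$ it outputs the center $z_t$ of $V$. It then observes $Q_t$ and computes
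$$r_t=\sqrt{\operatorname{tr}Q_t},\qquad R(b)=\{x\in R:\|x-z_t\|_{Q_t}\ge b\},\qquad H(b)=U(R(b))/U(V).$$
It selects a threshold $b_t\in[1,2]$ as follows.

- If $H(2)\le20r_t$, the round is *light* and $b_t=2$.
- Otherwise the round is *heavy*, and $0<r_t<1/20$. Let $k=\lceil r_t^{-1/2}\rceil$. Then $b_t$ is the first of $1,1+1/k,\dots,2-1/k$ such that $H(b_t+1/k)\ge H(b_t)/2$. It exists, for otherwise $H(2)\le2^{-k}\le2/k^2\le2r_t$.

Put $B_t=R(b_t)$ and $u_t=H(b_t)$. With probability $u_t^4/2$ the tracker *jumps*: it settles $B_t$ to obtain its new $V$, and resets $R=V$. Otherwise it keeps $V$ and removes $B_t$ from $R$. A *segment* is a maximal run of rounds with no jump before its last round.

We claim that the $u_t$ of the heavy rounds of one segment add up to at most $4$. For such a round, let $A_t=R(b_t+1/k)$ and $a_t=U(A_t)/U(V)$. Then $u_t/2\le a_t\le1$ and $a_t\ge H(2)>20r_t$. The sets $A_{t'}$ of the later heavy rounds of the segment lie in $R\setminus B_t$, hence at $Q_t$-distance at least $1/k$ from $A_t$. Separating $A_t$ from their union thus costs at most $k^2r_t^2\le4r_t\le a_t/5$. Iterating (6), every partial sum $s$ of the $a_t$ satisfies
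$$U(V)\ge e^{-s/5}\,s\,U(V).$$
This is false for $s\in(2,3]$, and the partial sums grow by steps of at most $1$. So $\sum a_t\le2$, which proves the claim.

**Step 4: the path that follows $x$.** Fix $x\in\mathcal K_0$ and $T$. Consider the choices, made before $z_T$ is output, by which the tracker jumps exactly when $x\in B_t$ and always picks the part containing $x$. Along this path $x\in R$ at all times. Let $\pi$ be the probability of the path given the data, and let $N$ be its total number of jumps and coin tosses.

A coin toss multiplies $U(V)$ by at most $0.95$. A jump multiplies it by $u_t\le1$, and $u_t\le1/3$ when $\operatorname{tr}Q_t\le10^{-6}$, by Lemma 10(b). Since $U(V)$ never falls below $1$,
$$N\le C\big(\log U(\mathcal K_0)+S_T\big),\qquad\prod_{\text{jumps}}u_t\ge1/U(\mathcal K_0).$$
A round without a jump has probability $1-u_t^4/2\ge e^{-u_t^4}$. The light rounds contribute at most $20^4S_T$ to $\sum u_t^4$. By Step 3, the heavy rounds contribute at most $4(N+1)$. Therefore
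$$\log(1/\pi)\le4\log U(\mathcal K_0)+N\log2+4(N+1)+20^4S_T\le C\big(1+\log U(\mathcal K_0)+S_T\big).\tag{10}$$

Next we bound the errors $e_t=\xi_t^\top(x-z_t)+\|x-z_t\|_{M_t}^2$. Take a segment $[t_1,t_2]$, truncated at $T$, with center $z$. Its last round has $e_{t_2}\le2$, because $\alpha GD\le1$. The rest of the segment is a disjoint union of at most $(t_2-t_1)/m$ intervals of level $0$ and at most two intervals of each other level. No jump occurs at the end of such an interval $I$, so $\|x-z\|_{Q_I}<2$. If $I$ has level $j$, this gives $\sum_{t\in I}e_t\le2/w_j+4/w_j^2\le6/w_j$. Summing over intervals and segments,
$$\sum_{t\le T}e_t\le6T/m+10(N+1).\tag{11}$$

**Step 5: conclusion.** Average $\exp(\sum_{t\le T}h_t(z_t))$ over the random choices of the tracker. The centers belong to a fixed finite subset of $\mathcal K$, and the probability of each path leading to $z_T$ is $\mathcal F_{T-1}$-measurable. By (2), this average is a nonnegative supermartingale started at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On this event, keeping only the path that follows $x$ and using (2) again,
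$$\sum_{t\le T}f_t(x)\le\log(2/\delta)+\log(1/\pi)+\sum_{t\le T}e_t$$
for all $T\ge1$ and $x\in\mathcal K_0$. Inserting (8)–(11), the bound on $N$ and $1/m\le2(\alpha G\varepsilon)^2$ proves (7). ∎
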